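# Completing Hankel Matrices from Stored Data: Exact Exploration Time and a Quadratic Lower Bound for Deterministic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how long a linear system must be explored before its Hankel matrix reaches maximal rank, when some trajectories are already stored. We consider noise-free observable systems with a known lag bound, whose iterations start from a common equilibrium. For arbitrary stored data and iteration lengths, we give an exact formula for the best achievable rank, and hence for the minimum exploration time $T^*$. Arbitrarily small random disturbances attain this rank almost surely under any causal controller. Without stored data, deterministic online designs are known to be optimal too. We show that this fails with stored data that do not identify the system: for every fixed horizon, every deterministic design needs $\Omega(T^2)$ steps on some instance with $T^*\le T$, whose dimensions grow with $T$. A new design matches the bound within a factor of four, and exactly for horizon one. We also show that the exploration time stated for Data-Enabled Predictive Iterative Control can be unattainable by any input.

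## I. Introduction

*Data-driven predictive control* uses a Hankel matrix of measured trajectories in place of a model. The matrix represents all trajectories of a given length precisely when it has maximal rank [2], [3], and its columns may come from several experiments [4]. A longer prediction horizon requires a higher rank.

The Data-Enabled Predictive Iterative Control (DeePRC) scheme of Zhang, Zuliani, Balta and Lygeros [1] acquires the missing rank while repeating a task. It starts from a stored trajectory and adds left-kernel-based (LKB) disturbances to a tube controller. According to [1, Proposition 6], a rank deficiency of $\delta$ is removed in exactly $\delta$ steps.

The LKB design comes from van Waarde [5], who proved that a deterministic online rule can make every column of a single experiment increase the rank. Camlibel, van Waarde and Rapisarda [6] extended this idea to obtain the shortest identification experiment. Both papers note that random inputs are equally fast, and both begin with no data. Prior knowledge, in the form of a set of candidate systems, is studied in [7], [8]. To our knowledge, the shortest way to *complete an arbitrary set of stored trajectories*, which is the problem that arises in [1], has not been determined.

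In this paper, we solve that problem for noise-free observable systems with a known lag bound and a common starting equilibrium. We first compute the best rank achievable with any iteration lengths (Theorem 2). This gives the minimum time $T^*$, which random disturbances attain (Proposition 4).

We then consider deterministic designs for horizon $N$. One such design needs at most $T^*(1+\delta/N)$ steps, and only $T^*$ if the stored data identify the system (Theorem 6). Conversely, if $\delta=kN$ and $T\ge\delta+N+1$, every deterministic design needs at least $T\delta/(2N)$ steps on some instance with $2k$ inputs and $T^*\le T$ (Theorem 7). For $N=1$, the worst case in this range is exactly $\delta T-\binom{\delta}{2}$. Finally, we give an example within the setting of [1] where the stated count cannot be achieved and the LKB design stalls.

*Notation.* We write $[a,b]$ for an interval of integers, $(a)_+=\max\{a,0\}$, and $\operatorname{im}M$ for the column space of $M$. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

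## II. Preliminaries

### A. Problem Setting

We study the system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown matrices. The following holds throughout.

**Assumption 1.** System (1) is observable, with lag at most a known $\ell\ge1$, and measurements are exact. Every new iteration starts at the same equilibrium $(u^{\rm S},y^{\rm S})$, which is recorded at times $-\ell,\dots,-1$.

Fix the desired horizon $N\ge1$, called $\bar N$ in [1], and let $L=\ell+N$. A *window* is an input/output trajectory of length $L$. Windows correspond linearly and bijectively to their first state and their $L$ inputs, so they form a space $\mathcal B$ of dimension $mL+n$.

An iteration of $T$ steps applies $u_0,\dots,u_{T-1}$. It adds the columns $w_{N-1},\dots,w_{T-1}$ to the Hankel matrix, where $w_t$ is the window ending at time $t$.

The *stored data* are finitely many finite trajectories of (1). Let $\mathcal W\subseteq\mathcal B$ be the span of their windows. Its codimension $\delta$ in $\mathcal B$ is the *deficiency*. The matrix is *complete* when the deficiency is zero. We assume that initially $\delta>0$.

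A *design* selects $u_t$ from the stored data and all samples recorded before step $t$. It knows $n$, $\ell$ and $N$, and may begin a new iteration at no cost.

Let $F:\mathcal B\to\mathcal B$ advance a window by one step with zero input. Let $\Gamma u$ be the window that vanishes except for its last sample $(u,Du)$. Then $w_{t+1}=Fw_t+\Gamma u_{t+1}$. If $w^{\rm S}$ is the constant window at the starting equilibrium,

$$w_t=w^{\rm S}+\sum_{r=0}^{t}F^{t-r}\Gamma\,(u_r-u^{\rm S}). \tag{2}$$

Define $\mathcal R_s=\operatorname{im}[\Gamma\ \ F\Gamma\ \cdots\ F^{s-1}\Gamma]$ and

$$\mathcal V_{N-1}=\{0\},\qquad \mathcal V_s=\operatorname{span}\{w^{\rm S}\}+\mathcal R_s\quad(s\ge N).$$

By (2), $\mathcal V_s$ is the span of all columns that the first $s$ steps of an iteration could produce. For $s\ge N-1$, set

$$\delta_s=\operatorname{codim}(\mathcal W+\mathcal V_s),\qquad T^*=\sup\{s+\delta_s:\ \delta_s>0\}. \tag{3}$$

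The sequence $\delta_s$ is nonincreasing, and $\delta_{N-1}=\delta$.

### B. Review of LKB Exploration

The LKB design of [1] deletes the rows of the last output and tests whether the candidate input gives a column outside the current image. If it does not, the design takes a left-kernel vector with a nonzero last-input block. It then perturbs the input so that this vector does not annihilate the new column. The end-to-end variant imposes the rank increase as a constraint.

We read [1, Proposition 6] as counting only steps that add a column. In a single iteration, it then predicts completion after $N-1+\delta$ steps.

## III. Minimum Exploration Time

If the columns could be chosen independently in the spaces $\mathcal V_s$, Rado's theorem [9] would give the best rank. Hankel columns, however, share their inputs. In this section, we show that this coupling costs nothing.

### A. A Rank Formula

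**Lemma 1.** Let $a_1,\dots,a_c,g_0,g_1,\ldots\in\mathbb R^d$, and let $b_1<\dots<b_c$ be integers. For scalars $f_0,f_1,\dots$, define

$$z_k(f)=a_k+\sum_{0\le r\le b_k}f_{b_k-r}\,g_r .$$

Let $\mathcal E_0=\{0\}$, and let $\mathcal E_k$ be spanned by $a_1,\dots,a_k$ and the $g_r$ with $r\le b_k$. Then $Z(f)=[z_1\ \cdots\ z_c]$ satisfies

$$\max_f\ \operatorname{rank}Z(f)=\rho:=\min_{0\le k\le c}\,(\dim\mathcal E_k+c-k), \tag{4}$$

and the maximum is attained generically.

*Proof.* The first $k$ columns lie in $\mathcal E_k$, so the rank is at most $\rho$. For $\rho>0$, we exhibit a $\rho\times\rho$ determinant that is a nonzero polynomial in $f$.

*Choice of vectors.* Give $a_k$ height $2b_k$, and give $g_r$, for $0\le r\le b_c$, height $2r-1$. The heights are distinct, and the vectors of height at most $2b_k$ span $\mathcal E_k$. Scan the vectors by increasing height, keeping each one that is independent of its predecessors. Let $I_0$ consist of the first $\rho$ vectors kept. They exist because $\rho\le\dim\mathcal E_c$.

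The $i$-th lowest member of any independent set is at least as high as the $i$-th vector kept. Thus $I_0$ is the unique independent set of size $\rho$ with least total height. Moreover, for $k\ge1$,

$$\#\{v\in I_0:\ \operatorname{height}(v)>2b_k\}=(\rho-\dim\mathcal E_k)_+\le c-k. \tag{5}$$

*Choice of columns.* Call column $k$ reserved if $a_k\in I_0$. Let the other members of $I_0$ be $g_{r_1},\dots,g_{r_h}$, with $r_1<\dots<r_h$. Since $\rho\le c$, at least $h$ columns are unreserved. Let $k_1<\dots<k_h$ be the last $h$ of them.

We claim that $r_i\le b_{k_i}$ for all $i$. Otherwise $g_{r_i},\dots,g_{r_h}$ are higher than $2b_{k_i}$. So are the $a_k$ of the $c-k_i-(h-i)$ reserved columns after $k_i$. These are $c-k_i+1$ members of $I_0$, contradicting (5). Let $J$ consist of the reserved columns and $k_1,\dots,k_h$.

*The determinant.* Write $Z=G\Theta(f)$, where the columns of $G$ are the vectors above. The row of $\Theta$ belonging to $a_k$ is the $k$-th unit row. The row belonging to $g_r$ is $(f_{b_k-r})_k$, with $f_j=0$ for $j<0$. Choose $P\in\mathbb R^{\rho\times d}$ such that $PG_{I_0}$ is the identity. The Cauchy–Binet formula gives

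$$\det(PZ_J)=\sum_{|I|=\rho}\det(PG_I)\,\det\Theta_{I,J}.$$

Assign degree $2j+1$ to $f_j$. A nonzero entry in column $k$ of $\Theta$ then has degree $2b_k$ minus the height of its row. Hence $\det\Theta_{I,J}$ is zero or homogeneous of degree $\sum_{k\in J}2b_k$ minus the total height of $I$. Only independent sets contribute, so no other term has the same degree as

$$\det\Theta_{I_0,J}=\pm\det\big[f_{b_{k_j}-r_i}\big]_{i,j=1}^h .$$

The diagonal monomial of this determinant is nonzero by the claim. By the strict rearrangement inequality, every other permutation gives a larger sum of squared subscripts, and cannot cancel it. Therefore $\det(PZ_J)\not\equiv0$. ∎

The last step is the known fact that generic triangular Toeplitz matrices are superregular; see [10].

### B. The Rank after Several Iterations

**Theorem 2.** After new iterations of lengths $T_1,\dots,T_q$, the deficiency is at least

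$$\max_{s\ge N-1}\Big(\delta_s-\sum_{j=1}^q(T_j-s)_+\Big) \tag{6}$$

for all inputs. It equals (6) for generic inputs.

*Proof.* All new columns, apart from at most $\sum_j(T_j-s)_+$, lie in $\mathcal V_s$. This proves the lower bound. For the second statement, it suffices to find one choice of inputs attaining (6), since minors are polynomials in the inputs. We do so for every subspace $\mathcal W\subseteq\mathcal B$, by induction on $q$.

Let $q=1$. The case $T_1<N$ is trivial. Otherwise, number the input channels $i=0,\dots,m-1$ and work modulo $\mathcal W$. Let $f_{mr+i}$ be component $i$ of $u_r-u^{\rm S}$, and let $g_{mr+m-1-i}$ be column $i$ of $F^r\Gamma$. Then (2) has the form of Lemma 1, with $t=N-2+k$, $a_k=w^{\rm S}$ and $b_k=mt+m-1$. The space $\mathcal E_k$ is the image of $\mathcal V_{N-1+k}$. The generic deficiency is therefore

$$\max_{N-1\le s\le T_1}\big(\delta_s-(T_1-s)\big).$$

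This equals (6), because $\delta_s$ is nonincreasing.

For $q>1$, apply the case $q=1$ to each subspace $\mathcal W+\mathcal V_r$. Only finitely many of these are distinct, so one generic first iteration is optimal for all of them. After that iteration, the numbers in (3) become

$$\delta'_r=\max_{s\ge r}\big(\delta_s-(T_1-s)_+\big).$$

By induction, the remaining iterations can achieve deficiency

$$\max_{s\ge r\ge N-1}\Big(\delta_s-(T_1-s)_+-\sum_{j\ge2}(T_j-r)_+\Big).$$

For fixed $s$, the maximum occurs at $r=s$, which gives (6). ∎

**Corollary 3.**

*i)* The least total number of steps that completes the matrix is $T^*$. If it is finite, one iteration suffices.

*ii)* Iterations of length $T\ge N$ never complete the matrix if $\delta_T>0$. Otherwise, the least number required is $\max_{N-1\le s<T}\lceil\delta_s/(T-s)\rceil$.

*iii)* If (1) is controllable with controllability index $\nu$, then

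$$N-1+\delta\ \le\ T^*\ \le\ N-1+\delta+\ell+\nu .$$

The first inequality is an equality if every stored trajectory ends with $L$ samples at an equilibrium.

*Proof.* By Theorem 2, completion is possible exactly when $\sum_j(T_j-s)_+\ge\delta_s$ for all $s$. This gives *ii)*. When $\delta_s>0$, it forces $\sum_jT_j\ge s+\delta_s$, and a single iteration of length $T^*$ satisfies it. This gives *i)*.

In *iii)*, the lower bound is the term $s=N-1$ of (3). For $s\ge L+\nu$, the first state and the inputs of $w_{s-1}$ are arbitrary, so $\delta_s=0$. This gives the upper bound.

The last claim follows the invariance argument of [5], [11]. The condition on the stored trajectories implies $F\mathcal W\subseteq\mathcal W+\operatorname{im}\Gamma$. If $\delta_{s+1}=\delta_s$, then $\mathcal W+\mathcal V_s=\mathcal W+\mathcal V_{s+1}$ is $F$-invariant and contains $w^{\rm S}$ and $\operatorname{im}\Gamma$. It therefore contains $\mathcal V_{L+\nu}=\mathcal B$. So $\delta_s$ decreases strictly until it vanishes, and $T^*=N-1+\delta$. ∎

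## IV. Active Exploration

### A. Random Input Disturbances

**Proposition 4.** Let $u_t=\tilde u_t+d_t$, where $\tilde u_t$ and the decision to end an iteration are measurable functions of the past. Suppose each $d_t$ is independent of the past and has a density. Almost surely, at every time and for every horizon $N$, the deficiency equals (6), evaluated at the iteration lengths so far.

*Proof.* Each input has a conditional density given the past, so any initial segment of the applied inputs has a joint density. For each horizon and each list of lengths, the exceptional inputs in Theorem 2 form a null set. There are countably many horizons and lists. ∎

Under its Assumptions 1, 3 and 4, [1, Corollary 4] states that the tube controller meets the constraints for all disturbances in the design set $\mathcal D$. If $\mathcal D$ has nonempty interior, drawing $d_t$ uniformly from a ball in $\mathcal D$ is therefore both safe and rank-optimal.

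### B. A Two-Phase Deterministic Design

We first show that earlier inputs cannot increase the time still required beyond $T^*$.

**Lemma 5.** Let $T^*<\infty$. After any number of steps of an iteration, some $T^*$ further inputs complete the matrix.

*Proof.* Apply Lemma 1 to the columns produced by the next $T^*$ steps, modulo all columns recorded so far. The offsets $a_k$ are their values under the input $u^{\rm S}$. We must check that the codimension of each $\mathcal E_k$ is at most the number of columns after the $k$-th.

Suppose column $k$ is produced at the $s$-th further step, with $s\ge N$. The preimage of $\mathcal E_k$ in $\mathcal B$ contains $\mathcal W$ and $\mathcal R_s$. It also contains an element of $w^{\rm S}+\mathcal R_N$, namely $w_{N-1}$, or its offset if it has not yet been recorded. Hence it contains $\mathcal W+\mathcal V_s$, and its codimension is at most $\delta_s\le T^*-s$.

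For all earlier $k$, including $k=0$, the codimension is at most $\delta\le T^*-N+1$, and at least $T^*-N+1$ columns follow. ∎

A *short window* is a trajectory of length $\ell+1$. A step is a *discovery* if the short window ending there lies outside the span of all earlier short windows, including stored ones.

**Algorithm 1** (one iteration).

1. While the short windows span fewer than $m(\ell+1)+n$ dimensions, apply a shortest input sequence that ends in a discovery.
2. Apply a shortest input sequence that completes the matrix.

Phase 1 follows the familiar principle of moving to the nearest unknown transition [12]. It can be carried out from data. Let $\xi_t$ collect the $\ell$ samples before time $t$. Since $y_t$ is linear in $(\xi_t,u_t)$, a discovery occurs exactly when this pair leaves the span of the recorded pairs. Otherwise, the data determine $y_t$. Any input sequence can thus be simulated up to its first discovery. The pair depends affinely on the inputs, so it suffices to try the zero sequence and the unit pulses of each length.

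In Phase 2, the data determine $F$ and $\Gamma$, so (4) gives the shortest length. We then fix the scalar inputs one at a time, as is standard in matrix completion [13]. Fixing $f_0$ leaves another instance of Lemma 1, with new offsets and each $b_k$ reduced by one. Thus (4) tests whether a proposed value preserves the achievable rank. A nonzero minor has degree at most $\delta$, so at most $\delta$ values fail. Each scalar input in this phase can therefore be chosen from any $\delta+1$ values, for example values close to the controller's proposal.

**Theorem 6.** If $T^*<\infty$, Algorithm 1 completes the matrix within

*i)* $T^*(1+\delta/N)$ steps in general;

*ii)* $\delta T^*-\binom{\delta}{2}$ steps if $N=1$;

*iii)* $T^*$ steps if the stored short windows span $m(\ell+1)+n$ dimensions.

*Proof.* Let $t_1<\dots<t_k$ be the discovery times, let $t_{k+1}\ge t_k$ be the time of completion, and set $t_0=-1$. Write $\lambda_i=t_{i+1}-t_i$. If the matrix is complete, the short windows also have maximal span. Lemma 5 therefore gives $\lambda_i\le T^*$ for all $i$. With $k=0$, this proves *iii)*.

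If $N=1$, discoveries are exactly the rank increases. When the deficiency is $j$, a completing sequence of length $T^*$ contains $j$ of them. The first occurs within $T^*-j+1$ steps. Summing over $j\in[1,\delta]$ proves *ii)*.

For *i)*, let $1\le i\le k$ and $t\in[t_i,t_i+N-1]$ with $t\ge N-1$. The column $w_t$ contains the short window discovered at $t_i$. In the same rows, every earlier column contains a short window recorded before $t_i$. Hence $w_t$ increases the rank.

The intervals $[t_i,\ t_i+\min\{\lambda_i,N\}-1]$, for $i\in[0,k]$, are disjoint. Each of their elements either belongs to $[-1,N-2]$ or is the time of a rank increase. Since $T^*\ge N$,

$$\sum_i\lambda_i\le\frac{T^*}{N}\sum_i\min\{\lambda_i,N\}\le\frac{T^*}{N}(N+\delta).\qquad∎$$

Case *iii)* applies under [1, Assumption 2], which requires maximal rank at some depth of at least $2\ell$.

## V. A Lower Bound for Deterministic Designs

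We now show that the hypothesis of Theorem 6 *iii)* cannot be dropped, whatever design is used. The system is constructed in response to the design, a technique also used for black-box control in [14]. Here the stored data describe long delay chains but not what happens at their ends. Whenever the design reaches a new end, the system erases every signal still in transit.

**Theorem 7.** Let $\ell=1$, $N,k\ge1$ and $T\ge(k+1)N+1$. For every deterministic design, there are a controllable system with $2k$ inputs and $y=x$, and stored trajectories starting at the origin, such that $\delta=kN$ and $T^*\le T$, while the design needs at least

$$\sum_{i=1}^k(T+1-iN)\ \ge\ \frac{T\delta}{2N} \tag{7}$$

steps to complete the matrix. With fewer steps, its data do not even determine $(A,B)$.

*Proof.* *The systems.* Put $n_i=T-1-iN\ge N$. The state space has basis $e_{i,r}$, with $i\in[1,k]$ and *level* $r\in[0,n_i]$. For $u=(v,v')\in\mathbb R^k\times\mathbb R^k$, set

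$$Bu=\sum_i\big(v_i\,e_{i,0}+v'_i\,e_{i,1}\big).$$

Let $A_0e_{i,r}=e_{i,r+1}$ for $r<n_i$, and $A_0e_{i,n_i}=0$. Let $Ex\in\mathbb R^k$ list the coordinates of $x$ along the $e_{i,n_i}$. We take

$$A=A_0+\Delta E,$$

with $\Delta\in\mathbb R^{n\times k}$ to be chosen. The system is controllable for every $\Delta$, because $A^re_{i,0}=e_{i,r}$ for $r\le n_i$. The starting equilibrium is the origin.

*The stored data.* For each input channel, store the response to a unit pulse preceded by $N+1$ zero samples. Stop at the sample where the state is at the end of its chain. These data do not depend on $\Delta$.

Since $n_i\ge N$, the stored windows include all those with zero first state and a single unit input. The other nonzero ones have zero input and first state $e_{i,r}$, and exactly the levels $r\le n_i-N$ occur. The missing directions are therefore the $e_{i,r}$ with $n_i-N<r\le n_i$. There is exactly one at each level in $[T-(k+1)N,\ T-1-N]$, so $\delta=kN$.

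A pulse in $v'_i$ at time $0$ gives $x_r=e_{i,r}$ for $1\le r\le n_i$, and this is the first state of $w_{r+N}$. A missing direction of level $r$ is thus covered by $\mathcal V_{r+N+1}$. It follows that $\delta_s\le(T-s)_+$, and hence $T^*\le T$, for every $\Delta$.

*The choice of $\Delta$.* We maintain a subspace $S\subseteq\mathbb R^k$ on which $\Delta$ has been defined, initially $\{0\}$. At step $t$, the design chooses $u_t=(v_t,v'_t)$ and then observes

$$x_t=A_0x_{t-1}+\Delta Ex_{t-1}+Bu_{t-1}.$$

If $Ex_{t-1}\in S$, this value is determined. Otherwise, we enlarge $S$ by $Ex_{t-1}$ and define $\Delta Ex_{t-1}$ so that

$$x_t=-\sum_i v'_{t,i}\,e_{i,0}. \tag{8}$$

Call such a step an *erasure*. Every linear extension of $\Delta$ is consistent with the observations so far. Before the $k$-th erasure, the data therefore do not determine $A$. The matrix is also incomplete, since the first state $x$ of every recorded window has $Ex\in S\ne\mathbb R^k$.

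If fewer than $k$ erasures ever occur, any extension of $\Delta$ proves the theorem. Otherwise $\Delta$ is fully defined, and we count the steps up to the $k$-th erasure.

*A reduced system.* Let $\hat x_t$ be the part of $x_t$ at levels $r\ge1$. Let $\hat u_t\in\mathbb R^k$ be $v'_t$ plus the level-zero coordinates of $x_t$. Since $Ex$ depends only on $\hat x$,

$$\hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t,$$

where $\hat B$ has columns $e_{i,1}$, and $\hat Ae_{i,r}=e_{i,r+1}$ for $1\le r<n_i$. This system is controllable, of order $\hat n=\sum_in_i$. By (8), $(\hat x_t,\hat u_t)=0$ at every erasure.

The $j$-th *loop* is the sequence of pairs $(\hat x_t,\hat u_t)$ ending at the $j$-th erasure. It begins just after the preceding erasure or at the start of the iteration, whichever is later. The loops occupy disjoint steps. Each starts with $\hat x=0$ and ends with the zero pair.

*Counting dimensions.* Let $Z_j$ be the span of the pairs in the first $j$ loops, with $Z_0=\{0\}$. Let $X_j$ be its projection onto the state, and let $U_j=\{\eta:(0,\eta)\in Z_j\}$. Since the loops end with the zero pair,

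$$[\hat A\ \ \hat B]\,Z_j\subseteq X_j. \tag{9}$$

Let $S_j$ be the value of $S$ after $j$ erasures. All states in $X_j$ have their end coordinates in $S_j$, whereas some state of loop $j+1$ does not. So that loop has a first pair $(\hat x,\hat u)$ outside $Z_j$. Its state is either zero or the successor of a pair in $Z_j$. By (9), $\hat x\in X_j$, and there is a pair $(\hat x,\eta)\in Z_j$. Then $\hat u-\eta\in U_{j+1}\setminus U_j$.

Consequently $U_k=\mathbb R^k$ and $Z_k=X_k\times\mathbb R^k$. By (9), $X_k$ is $\hat A$-invariant and contains $\operatorname{im}\hat B$, so it is the whole reduced state space. The loops thus contain at least $\hat n+k$ nonzero pairs, in addition to their $k$ final zero pairs. The number of steps is at least

$$\hat n+2k=\sum_{i=1}^k(T+1-iN)=k\Big(T+1-\frac{(k+1)N}{2}\Big)\ge\frac{kT}{2}.\qquad∎$$

**Corollary 8.** Let $\delta=kN$ with $k\ge1$, and let $T\ge\delta+N+1$. Over all instances with horizon $N$, deficiency $\delta$ and $T^*\le T$, of any dimensions, the best worst-case time of a deterministic design lies between $kT/2$ and $(k+1)T$. For $N=1$, it equals

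$$\delta T-\binom{\delta}{2}.$$

On each of these instances, a single iteration with random disturbances finishes within $T$ steps almost surely.

*Proof.* Combine Theorems 6 and 7 with Proposition 4. For $N=1$, the sum in (7) equals $\delta T-\binom\delta2$. ∎

For fixed $N$ and the largest admissible $k$, the sum in (7) is asymptotic to $T^2/(2N)$. For example, with $N=1$, $T=100$ and $\delta=98$, random inputs need at most $100$ steps. The best deterministic design needs $5047$ in the worst case.

## VI. Example

We return to the setting of [1], where the stored trajectory identifies the system. Consider $y_{t+1}=y_t+u_t$ in $\mathbb R^2$, with unit vectors $e_1,e_2$, identity cost matrices and no constraints. The task is to move from $y^{\rm S}=0$ to $y^{\rm F}=e_1$. Let $N>\ell$, and store the trajectory with inputs

$$\underbrace{0,\dots,0}_{L},\ e_1,\ \underbrace{0,\dots,0}_{L},\ e_2,\ -e_2,\ \underbrace{0,\dots,0}_{L-2}.$$

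The windows before the input $e_2$ span all windows of the first channel. In the second channel, the last $L$ windows have independent inputs and zero first output. Hence

$$\mathcal W=\{w\in\mathcal B:\ \text{the first output of }w\text{ has zero second component}\},$$

and $\delta=1$. Deleting the first sample maps $\mathcal W$ onto all trajectories of length $L-1$, so horizon $N-1\ge\ell$ is available. The trajectory ends at the target, and Assumptions 1–3 of [1] hold.

The count in [1, Proposition 6] is one new column. However, the first output of $w_t$ is $y_{t-L+1}$, which vanishes for $t<L$ and is arbitrary for $t=L$. Thus $T^*=L+1$, and **every input sequence needs at least $\ell+2$ new columns**. This attains the upper bound in Corollary 3 *iii)*. Iterations of at most $L$ steps never complete the matrix.

The LKB step is undefined here. Since $\operatorname{im}\Gamma\subseteq\mathcal W$, no left-kernel vector has a nonzero last-input block. The rank increase required by the end-to-end design is also impossible at $t=N-1$.

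Suppose we set $d_t=0$ whenever the LKB step is undefined. Zeroing the second channel either fixes a stored extended state or maps it to the target. It therefore preserves the convex safe set and does not increase the terminal cost. From an extended state with zero second channel, it strictly improves any plan that uses that channel. By induction over time and iterations, DeePRC never uses the second channel, and the rank never increases. In contrast, both designs of Section IV finish in one iteration of $L+1$ steps.

The obstruction comes from where the record is cut. By Corollary 3 *iii)*, extending it to $L$ final samples at the target removes it. Since the data identify the system, one could also compute a longer representation without new measurements [15]. That option is unavailable in Theorem 7, which bounds the time for identification itself.

## VII. Conclusion

We determined the minimum time needed to complete a Hankel matrix from arbitrary stored, noise-free data, for iterations that start at a common equilibrium. Random disturbances attain it almost surely, and a deterministic design attains it when the stored data identify the system. Otherwise, deterministic designs can need quadratically many steps, with an exact worst case at horizon one. The results concern exact rank, and the lower bound uses a growing number of inputs. Singular-value guarantees and the deterministic worst case for a fixed number of inputs are not addressed here.
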